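\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{problem}{Problem}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\conv}{\mathrm{conv}\,}

\begin{document}

\title{\bf Invariant template matching with parallel channels: the price of stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tyukin, Tyukina and van Leeuwen matched a template to a transformed image with one adaptive channel, and argued that stability has to be given up for this. We determine how many parallel channels are needed to keep it. Images and templates are $1$-Lipschitz functions on the $d$-dimensional torus. The image is an unknown shift of the template plus a perturbation of uniform norm at most $\Delta$. For every such pair, all channels must settle and one must match within a tolerance $\eps$. Stability means that small changes of the image and the template cause uniformly small changes of the estimates.

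If $m<\eps/\Delta<m+2$ with $m$ odd, then for fixed $d$ and $\eps/\Delta$ the least number of channels is of order $\Delta^{-d/m}$, up to a factor $\ln^4(1/\Delta)$. For systems built for a single template, the worst case is of order $\Delta^{-d}$ when $1<\eps/\Delta<3$, and is at most polylogarithmic when $\eps/\Delta>3$. For rotations without perturbations the answer is exact: it is $r+2$ when $1/(2\eps)$ lies strictly between the products of the first $r\geq1$ and the first $r+1$ primes. The lower bounds hold for any internal architecture. The upper bounds are attained by globally exponentially stable systems, and count channels rather than computation.
\end{abstract}

\section{Notational preliminaries}

Let $G=\Real^d/\Z^d$. For $g\in G$, the symbol $|g|$ denotes the distance from $g$ to $0$ induced by the maximum norm of $\Real^d$. Images and templates are functions $S:G\to\Real$ with $|S(x)-S(y)|\leq|x-y|$. We write $\|S\|_\infty=\max_x|S(x)|$ and $S^g(x)=S(x+g)$. For $d=1$ the shift $g$ is a rotation of a circular pattern, and for $d=2$ it is a translation of a periodic planar pattern.

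A \emph{stimulus} is a pair $u=(S_0,S_1)$ consisting of an image $S_0$ and a template $S_1$. The distance between two stimuli is $\|S_0-S_0'\|_\infty+\|S_1-S_1'\|_\infty$.

We put $a_+=\max\{a,0\}$. The primes are $p_1=2,p_2=3,\dots$, and $P_r=p_1\cdots p_r$. The subgroup of order $k$ in $\Real/\Z$ is $H_k$. The letter $C$ denotes absolute constants.

\section{Introduction}

A system that looks for a template in an image usually does not know the pose in which the template appears. It may keep a bank of copies of the template, one for each pose in a fine grid. This is robust, but takes many channels. Alternatively, it may keep one copy and adjust its pose until the mismatch is small.

Tyukin, Tyukina and van Leeuwen \cite{TTL} developed the second approach, motivated by the need of neural systems to economize on channels. Their estimate of the pose wanders at a speed governed by the mismatch and converges to a weakly attracting set. The underlying theory was developed in \cite{TSNL08,GTSN}, and searches over several parameters are treated in \cite{TSNL13}. It is argued in \cite{TTL} that instability is appropriate here, because symmetric or repeated objects make the correct pose non-unique.

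This argument leaves open how far the result could be improved. Non-uniqueness is an obstacle for one channel, but a few channels might share the work, each being correct where the others fail. If two or three stable channels sufficed, instability would be only a convenience.

We show that no fixed number of stable channels suffices, and we find how the number grows. Two mechanisms are responsible. The first comes from unmodeled perturbations: if poses $a,b,c$ fit the image within $\Delta$, then $a-b+c$ fits it within $3\Delta$. As a result, the exponent in the number of channels drops each time the tolerance passes an odd multiple of $\Delta$. The second comes from symmetry and is present even without perturbations. A template can acquire rotational symmetries of different prime orders independently, and each prime costs exactly one channel.

The counting of continuous branches of a solution goes back to Schwarz \cite{Schwarz} and Smale \cite{Smale}. The closest work on pose estimation that we know of is by Xiang and Li \cite{XL}. They show that one continuous estimator cannot recover the orientation of a symmetric object, and they use ensembles of two or four estimators to remove such obstructions. Their reference object is fixed and their data are exact. Dym, Lawrence and Siegel \cite{DLS} bound the sizes of continuous weighted frames, which bring a single point cloud to a standard pose. Neither work treats a variable template or the relation between perturbation and tolerance.

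Our methods are also related to list replicability in learning theory. Covering theorems give lower bounds there \cite{CMY,DPVV}, and polylogarithmic upper bounds are known for finite classes \cite{Zhang}. Trade-offs with steps at odd approximation factors are familiar from distance oracles \cite{TZ}. Other borrowed ideas are credited where they are used.

Section \ref{sec:problem} defines stable multichannel systems. The three theorems are stated in Section \ref{sec:main} and discussed in Section \ref{sec:discussion}. Appendix 1 recalls why one channel suffices when stability is not required, and Appendix 2 contains the proofs.

\section{Preliminaries and problem formulation}\label{sec:problem}

For a stimulus $u=(S_0,S_1)$ we define the \emph{mismatch} at the pose $g$, and the mismatch of the template with itself:
\[
F_u(g)=\|S_0-S_1^g\|_\infty,\qquad \ell_u(g)=\|S_1-S_1^g\|_\infty .
\]
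Both are continuous in $u$ and $1$-Lipschitz in $g$. The function $\ell_u$ is even and subadditive. The triangle inequality gives
\begin{equation}\label{eq:triangle}
\ell_u(a-b)\leq F_u(a)+F_u(b),\qquad F_u(a+g)\leq F_u(a)+\ell_u(g).
\end{equation}
Hence, for odd $m$,
\begin{equation}\label{eq:odd}
F_u(a_1-a_2+\dots+a_m)\leq F_u(a_1)+F_u(a_2)+\dots+F_u(a_m).
\end{equation}
We assume that brightness is known and that the template is present in the image up to a perturbation of size $\Delta\geq0$. The admissible stimuli are therefore
\[
\U_\Delta=\{u:\ \min_g F_u(g)\leq\Delta\}.
\]

Let us relate $F_u$ to the temporal codes of \cite{TTL}. Suppose that the image is scanned along a path $\xi(t)\in G$ of speed at most $v$, every tail of which is dense in $G$. A \emph{channel} is a copy of the template with its own estimate $\hat\theta_j$ of the pose:
\begin{equation}\label{eq:codes}
\tau\dot\phi_0=-\phi_0+S_0(\xi(t)),\qquad
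\tau\dot\phi_j=-\phi_j+S_1(\xi(t)+\hat\theta_j(t)).
\end{equation}
The signal $(S_0-S_1^g)(\xi(t))$ is $2v$-Lipschitz, so the filter follows it with asymptotic error at most $2v\tau$. Thus $\hat\theta_j(t)\to g$ implies
\begin{equation}\label{eq:filter}
F_u(g)-2v\tau\leq\limsup_{t\to\infty}|\phi_0(t)-\phi_j(t)|\leq F_u(g).
\end{equation}
The middle term is the quantity controlled in \cite{TTL}. For slow scanning it is arbitrarily close to $F_u(g)$, and we use the latter.

\begin{defn}\label{def:system}
An $N$-channel system on a set $\U$ of stimuli assigns to each $u\in\U$ estimates $\hat\theta_j(t,u)\in G$, $j=1,\dots,N$, $t\geq0$, which are continuous in $u$ for each $t$. It matches with tolerance $\eps$ if for every $u\in\U$ the limits $A_j(u)=\lim_{t\to\infty}\hat\theta_j(t,u)$ exist and
\begin{equation}\label{eq:match}
\min_{j}F_u(A_j(u))\leq\eps .
\end{equation}
It is stable if for every $u\in\U$ and every $j$
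\[
\sup_{t\geq0}|\hat\theta_j(t,u')-\hat\theta_j(t,u)|\to0\quad\text{as }u'\to u,\ u'\in\U .
\]
\end{defn}

The channels may interact in any way, and the system may use the whole stimulus. It does not have to indicate which channel succeeds.

Definition \ref{def:system} covers the usual designs based on Lyapunov asymptotic stability. Consider
\begin{equation}\label{eq:ode}
\dot{\mathbf x}=\mathbf f(\mathbf x,t,u),\qquad \mathbf x(0)=\mathbf x_0,\qquad
(\hat\theta_1,\dots,\hat\theta_N)=\mathbf h(\mathbf x),
\end{equation}
with a state of any finite dimension. Let $\mathbf f,\mathbf h$ be continuous, and let $\mathbf f$ be Lipschitz in $(\mathbf x,u)$ on bounded sets, uniformly in $t$. By Malkin's theorem on total stability \cite[\S56]{Hahn}, a bounded, uniformly asymptotically stable solution of such an equation changes uniformly little under uniformly small perturbations of the right-hand side. So if the solution of (\ref{eq:ode}) is bounded and uniformly asymptotically stable for every $u\in\U$, then the system is stable. Only local stability is needed, and several attractors may coexist.

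The limits $A_j$ of a stable system are continuous in $u$. Our lower bounds use only this fact. Conversely, suppose that continuous maps $B_j:\U\to\Real^d$ satisfy (\ref{eq:match}) after reduction modulo $\Z^d$. Then
\begin{equation}\label{eq:ges}
\dot\lambda_j=-\lambda_j+B_j(u),\qquad \lambda_j(0)=0,\qquad \hat\theta_j=\lambda_j \bmod \Z^d
\end{equation}
is a stable system that matches with tolerance $\eps$, and its equilibrium is globally exponentially stable. All our upper bounds are obtained in this form.

\begin{problem}[Price of stability]\label{prob:1}
Find the least number $N_d(\Delta,\eps)$ of channels in a stable system that matches with tolerance $\eps$ on $\U_\Delta$.
\end{problem}

Here one system serves all templates, just as the adaptation law of \cite{TTL} depends only on bounds for the template. One may also design a separate system for each template.

\begin{problem}[Dedicated systems]\label{prob:2}
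Find the least number $N^{\ast}_d(\Delta,\eps)$ such that, for each template $S$, some stable system with this many channels matches with tolerance $\eps$ on $\{u\in\U_\Delta: S_1=S\}$.
\end{problem}

Two reference points are available when $\eps>\Delta$. Without stability, one channel suffices (Appendix 1). Without any adaptation, a fixed grid of poses gives
\begin{equation}\label{eq:grid}
N_d^\ast(\Delta,\eps)\leq N_d(\Delta,\eps)\leq\left\lceil\frac1{2(\eps-\Delta)}\right\rceil^d .
\end{equation}

\section{Main Results}\label{sec:main}

\subsection{Matching under unmodeled perturbations}

Our first result solves Problem \ref{prob:1} up to a logarithmic factor, for every fixed ratio $\eps/\Delta>1$ that is not an odd integer.

\begin{thm}\label{thm:stair}
Let $d\geq1$, let $m\geq1$ be odd, and let $0<m\Delta<\eps<(m+2)\Delta$. Put
\[
R=\left\lfloor\frac1{2m(m+2)\Delta}\right\rfloor,\qquad
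n=\left\lceil\frac m{\eps-m\Delta}\right\rceil^d .
\]
Then
\begin{equation}\label{eq:stair}
\tfrac12\,R^{d/m}\ \leq\ N_d(\Delta,\eps)\ \leq\ C\,m^2\,n^{1/m}\ln^4(3n).
\end{equation}
In particular, $N_d(\Delta,\eps)=\Delta^{-d/m+o(1)}$ as $\Delta\to0$ with $d$ and $\eps/\Delta$ fixed.
\end{thm}

The exponent can be understood as follows. Suppose that several poses are candidates for the best fit. By (\ref{eq:odd}), a channel may use any alternating sum of $m$ of them. If there are many more than $n^{1/m}$ candidates in a grid of $n$ poses, these sums coincide often, and one channel can serve many combinations of candidates. On the other hand, about $n^{1/m}$ candidates can be placed so that there are no such coincidences. A stable system must then, for some stimulus, devote a channel to each of them.

\subsection{Systems dedicated to one template}

For $m\geq3$ the hard stimuli in Theorem \ref{thm:stair} have variable templates. This is unavoidable: for a fixed template only the first step remains polynomial.

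\begin{thm}\label{thm:fixed}
Let $d\geq1$ and $\Delta>0$.

1) If $\Delta<\eps<3\Delta$, then $N_d^\ast(\Delta,\eps)\geq\lfloor1/(4\Delta)\rfloor^d$.

2) If $\eps>3\Delta$, then $N_d^\ast(\Delta,\eps)\leq C\ln^4(3n)$, where $n=\lceil3/(\eps-3\Delta)\rceil^d$.
\end{thm}

The example behind part 1) is a visual search for one bright spot among similar spots of varying intensity. For a fixed ratio $\eps/\Delta<3$, it shows that stable adaptation saves at most a constant factor over the grid (\ref{eq:grid}).

\subsection{Rotation-invariant matching without perturbations}

Now let the image be an exact rotated copy of the template. For a fixed nonconstant template the images form a circle, which is covered by two arcs, so two channels suffice at any tolerance. When one system must serve all templates, the answer depends on the primes.

\begin{thm}\label{thm:primes}
Let $r\geq1$ and $P_r<1/(2\eps)<P_{r+1}$. Then
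\[
N_1(0,\eps)=r+2 .
\]
\end{thm}

Thus exactly three channels are needed for $1/12<\eps<1/4$, four for $1/60<\eps<1/12$, and five for $1/420<\eps<1/60$. Monotonicity in $\eps$ and the prime number theorem give
\[
N_1(0,\eps)\sim\frac{\ln(1/\eps)}{\ln\ln(1/\eps)},\qquad \eps\to0 .
\]
In particular, no stable system with finitely many channels aligns all templates exactly with their rotated copies.

\section{Discussion}\label{sec:discussion}

\subsection{What instability saves}

Table \ref{table} compares the three kinds of system. For every fixed ratio $\eps/\Delta>1$, a stable system serving all templates needs a number of channels that grows as a power of $1/\Delta$. A searching system needs one.

\begin{table}[ht]
\centering
\caption{Number of channels as $\Delta\to0$, with $d$ and $\eps/\Delta$ fixed}\label{table}
\vskip 3mm
{\small
\begin{tabular}{|c|c|c|c|}
\hline
Ratio $\eps/\Delta$ & Stability not required & Stable, all templates & Stable, one template\\
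\hline
$(1,3)$ & $1$ & $\Theta(\Delta^{-d})$ & $\Theta(\Delta^{-d})$\\
$(3,5)$ & $1$ & $\Delta^{-d/3+o(1)}$ & $O(\ln^4(1/\Delta))$\\
$(5,7)$ & $1$ & $\Delta^{-d/5+o(1)}$ & $O(\ln^4(1/\Delta))$\\
$(m,m+2)$, $m$ odd & $1$ & $\Delta^{-d/m+o(1)}$ & $O(\ln^4(1/\Delta))$, $m\geq3$\\
\hline
\end{tabular}}
\end{table}

The first row is not an extreme case. In our units, Theorem 1 of \cite{TTL}, which also adapts the brightness, gives a tolerance close to $(1+D_4/D_3)\Delta$ for templates with values in $[D_3,D_4]$. This is below $3\Delta$ when $D_4<2D_3$. All our examples meet that condition after the same large constant is added to the image and the template.

\subsection{Decision times}

The lower bounds also apply to systems that are not stable but have a deadline. For any fixed $T$, the maps $u\mapsto\hat\theta_j(T,u)$ are continuous. Suppose that a system has fewer channels than one of the lower bounds in Theorems \ref{thm:stair}--\ref{thm:primes}. Then for every $T$ there is a stimulus in the corresponding class for which no channel is within tolerance at time $T$.

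A system with few channels, such as that of Appendix 1, therefore has no uniform bound on its settling time. This is a multichannel form of Buridan's principle \cite{Lamport}.

\subsection{Scope of the bounds}

The results concern the worst case and the uniform norm. They do not exclude systems with few channels that succeed on most stimuli. The upper bounds count the poses held simultaneously; the maps $B_j$ in (\ref{eq:ges}) may inspect the mismatch on a whole grid. Systems restricted to the signals (\ref{eq:codes}) and a small memory obey the same lower bounds, but may need more channels.

We have not determined the logarithmic factor in (\ref{eq:stair}), the behavior at odd integer ratios $\eps/\Delta$, or the analogue of Theorem \ref{thm:primes} for $d\geq2$.

\section{Conclusion}

The single-channel design of \cite{TTL} cannot be replaced by a stable design with a bounded number of channels that serves all templates and tolerances. For shifts of Lipschitz patterns, the cost of stability is $\Delta^{-d/m}$ channels up to logarithms, when the tolerance lies between consecutive odd multiples $m\Delta$ and $(m+2)\Delta$ at a fixed ratio. Without perturbations, rotational symmetries alone impose a slowly growing cost, which is given by the products of the first primes.

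\section*{Appendix 1. Matching with one channel}

The following argument is known \cite{TTL,GTSN,TSNL13}. We include it to make the comparison in the same model.

Let $\Delta<\eps'<\eps$, and scan so slowly that $2v\tau\leq\eps-\eps'$. Choose $\omega\in\Real^d$ with rationally independent coordinates and maximum norm $1$. Supplement (\ref{eq:codes}) with
\[
\hat\theta_1=\lambda\omega\bmod\Z^d,\qquad 4\tau\dot\lambda=x,\qquad x=(|\phi_0-\phi_1|-\eps')_+ .
\]
By density there is $\lambda^\ast>\lambda(0)+x(0)/2$ with $F_u(\lambda^\ast\omega)\leq\eps'$. Put $y=\lambda^\ast-\lambda$. While $y>0$ we have $\tau\dot x\leq-x+y$ almost everywhere, and therefore
\[
\tau\frac{d}{dt}(x-2y)\leq-\tfrac12(x-2y).
\]
So $x\leq2y$ and $\tau\dot y\geq-y/2$, which keeps $y$ positive for all time. It follows that $\lambda$ converges and $x$ is integrable. Since $x$ is Lipschitz, $x\to0$. By (\ref{eq:filter}), the limiting pose has mismatch at most $\eps'+2v\tau\leq\eps$.

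\section*{Appendix 2. Proofs of the theorems}

We use three classical results.

\medskip\noindent
(KKM) \cite{KKM}. Let $K_1,\dots,K_D$ be closed subsets of the simplex of probability vectors in $\Real^D$. Suppose that every $\mu$ in the simplex belongs to some $K_i$ with $\mu_i>0$. Then the sets have a common point.

\medskip\noindent
(Bose--Chowla) \cite{BC}. For a prime $D$ and $m\geq1$, there are $D$ integers in $[0,D^m-1]$ such that different multisets of $m$ of them have different sums. (The case $m=1$ is trivial.)

\medskip\noindent
(Parity of zeros) \cite[Ch.~5]{Hirsch}. Consider sections of a real vector bundle of rank $k$ over a compact $k$-manifold with boundary, possibly with corners. If a smooth section has an odd number of zeros, all interior and nondegenerate, then it cannot be deformed to a nowhere zero section through sections that have no zeros on the boundary.

\medskip
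We also need three lemmas.

\begin{lem}\label{lem:patch}
Let $\U'$ be a closed subset of $\U$ such that $\max_gF_u(g)\leq\eps$ for $u\in\U\setminus\U'$. Let relatively open sets $O_1,\dots,O_N$ cover $\U'$, and let $\beta_j:O_j\to\Real^d$ be continuous with $F_u(\beta_j(u))\leq\eps$. Then an $N$-channel system (\ref{eq:ges}) matches with tolerance $\eps$ on $\U$.
\end{lem}

{\it Proof.} Since $\U'$ is a metric space, it is covered by closed sets $K_j\subset O_j$. By Tietze's theorem, the restriction of $\beta_j$ to $K_j$ extends to a continuous map $B_j:\U\to\Real^d$. These maps satisfy (\ref{eq:match}). $\square$

\medskip
The next lemma is a list bound of the kind known for finite concept classes; see \cite{Zhang} for sharper logarithms in that setting. We give a short proof that combines Maurey's sampling argument \cite{Pisier} with the exponential shifts of Miller, Peng and Xu \cite{MPX}.

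\begin{lem}\label{lem:sparse}
Let $\Gamma\subset G$ have $n$ points, and let $V\subset[0,1]^\Gamma$ have at most $M$ elements. Let $z:\U\to\conv V$ be continuous and satisfy, for all $u$,
\[
\max_g z_g(u)>\tfrac14,\qquad\qquad z_g(u)>0\ \Rightarrow\ F_u(g)\leq\eps .
\]
Then a system (\ref{eq:ges}) with at most $C\ln^3(3n)\ln(2M)$ channels matches with tolerance $\eps$ on $\U$.
\end{lem}

{\it Proof.} Put
\[
\Lambda=\ln(3n),\qquad \eta=\frac1{8\Lambda},\qquad T=\left\lceil\frac{8\Lambda}{\eta^2}\right\rceil,\qquad N=\lceil3(T\ln M+1)\rceil .
\]
Then $N\leq C\ln^3(3n)\ln(2M)$. Let $V'$ be the set of averages of $T$ elements of $V$, with repetitions allowed, so that $|V'|\leq M^T$.

Any $z\in\conv V$ is the mean of a random element of $V$. By Hoeffding's inequality, an average of $T$ independent copies differs from $z$ by more than $\eta/4$ in some coordinate with probability at most $2n e^{-T\eta^2/8}\leq2/3$. Hence some $z'\in V'$ has $\max_g|z_g-z'_g|\leq\eta/4$.

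Let $\zeta_g$, $g\in\Gamma$, be independent exponential variables of mean $1$. Fix $z'\in V'$. We claim that more than $N$ coordinates of $z'+\eta\zeta$ lie within $\eta$ of its maximum with probability at most $(1-1/e)^N$. We may assume $N<n$. Condition on the index and the value $b$ of the $(N+1)$-st largest coordinate, and on the set of indices of the $N$ larger ones. Those $N$ coordinates are then independent, each conditioned to exceed $b$. For every real $a$ we have $\Prob(\zeta_g>a+1)\geq e^{-1}\Prob(\zeta_g>a)$. So each of them is at most $b+\eta$ with probability at most $1-1/e$, and the claim follows.

Now $M^T(1-1/e)^N\leq M^Te^{-N/3}\leq1/e$ and $\Prob(\max_g\zeta_g>\Lambda)\leq1/3$. We can therefore fix $\zeta\in[0,\Lambda]^\Gamma$ such that the event in the claim fails for every $z'\in V'$. Define
\[
y(u)=z(u)+\eta\zeta,\qquad w_g(u)=\big(y_g(u)-\max_a y_a(u)+\eta/2\big)_+ .
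\]
The vector $w(u)$ is nonzero and continuous in $u$. Let $z'\in V'$ approximate $z(u)$ as above. If $w_g(u)>0$, then the $g$-th coordinate of $z'+\eta\zeta$ is within $\eta$ of the maximum. So $w(u)$ has at most $N$ positive entries. Each of them satisfies
\[
z_g(u)\geq\max_a z_a(u)-\eta/2-\eta\Lambda\geq\max_a z_a(u)-\tfrac14>0,
\]
and hence $F_u(g)\leq\eps$.

Arrange the entries as $w_{(1)}\geq w_{(2)}\geq\dots$, followed by zeros. The open sets $O_j=\{u: w_{(j)}>w_{(j+1)}\}$, $j=1,\dots,N$, cover $\U$. On $O_j$ the set of indices of the $j$ largest entries is locally constant, and these entries are positive. Let $\beta_j(u)$ be the representative in $[0,1)^d$ of the first of these indices, in a fixed ordering of $\Gamma$. Lemma \ref{lem:patch} applies with $\U'=\U$. $\square$

\medskip
The exponent $1/m$ in the upper bound comes from the following lemma. It compares moments of different orders, as is done when counting even cycles in graphs; see, e.g., \cite{Janzer}.

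\begin{lem}\label{lem:popular}
Let $\mu$ be a probability distribution on an abelian group $\Gamma$ of order $n$. Let $m$ be odd and $s=\lceil mn^{1/m}\rceil$. Let $X=(X_{k,i})$, $k\leq m$, $i\leq s$, be independent samples from $\mu$, and put
\[
\Sigma(X)=\{X_{1,i_1}-X_{2,i_2}+\dots+X_{m,i_m}:\ 1\leq i_1,\dots,i_m\leq s\}.
\]
Then $\Prob(g\in\Sigma(X))\geq1/e$ for some $g\in\Gamma$.
\end{lem}

{\it Proof.} For a character $\chi$ of $\Gamma$ let $\hat\mu(\chi)=\sum_a\mu_a\chi(a)$. Put $E_0=1$ and $E_l=n^{-1}\sum_\chi|\hat\mu(\chi)|^{2l}$. By Parseval's identity, $E_l$ is the probability that two independent copies of a signed sum of $l$ independent samples coincide, whatever the signs are. The trivial character gives $E_m\geq1/n$. By Jensen's inequality,
\begin{equation}\label{eq:moments}
E_{m-j}\leq E_m^{(m-j)/m}\leq E_m\,n^{j/m},\qquad 0\leq j\leq m .
\end{equation}

Let $Z(g)$ be the fraction of tuples $(i_1,\dots,i_m)$ whose alternating sum equals $g$. Then $\sum_g(\E Z(g))^2=E_m$. Moreover, $\sum_g\E Z(g)^2$ is the probability that two independent uniformly random tuples give the same sum. The tuples agree in exactly $j$ positions with probability at most $\binom mj s^{-j}$. In that case the common terms cancel, and the sums coincide with probability $E_{m-j}$. By (\ref{eq:moments}),
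\[
\sum_g\E Z(g)^2\leq\sum_{j=0}^m\binom mj s^{-j}E_{m-j}\leq E_m\Big(1+\frac{n^{1/m}}s\Big)^m\leq eE_m .
\]
The Cauchy--Schwarz inequality gives $(\E Z(g))^2\leq\Prob(Z(g)>0)\,\E Z(g)^2$. Summing over $g$, we obtain $E_m\leq eE_m\max_g\Prob(Z(g)>0)$. $\square$

\bigskip
{\it Proof of Theorem \ref{thm:stair}.} The first three steps give the lower bound. We choose poses whose alternating sums are well separated, build stimuli that are matched only near these sums, and apply the KKM theorem. The fourth step gives the upper bound.

\medskip
{\it 1. Separated poses.} The lower bound is trivial if $R^{d/m}\leq2$. Otherwise Bertrand's postulate gives a prime $D$ with $\frac12R^{d/m}\leq D\leq R^{d/m}$. The $D$ integers of the Bose--Chowla theorem are less than $R^d$. Their digits in base $R$ form vectors $a_1,\dots,a_D\in\{0,\dots,R-1\}^d$. Different multisets of $m$ of these vectors have different sums, because an integer is a linear function of its digits.

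Put $L=(m+2)\Delta$, so that $2LmR\leq1$. Define
\[
\mathcal C=\Big\{c\in\Z^D:\sum_ic_i=1\Big\},\qquad
\mathcal C_m=\Big\{c\in\mathcal C:\sum_i|c_i|\leq m\Big\},
\]
and let $b(c)=2L\sum_ic_ia_i\bmod\Z^d$. We claim that
\begin{equation}\label{eq:separated}
|b(c)-b(c')|\geq2L\qquad\text{for distinct }c,c'\in\mathcal C_m .
\end{equation}
The positive and negative parts of $c-c'$ describe two different multisets of the same size, which is at most $m$. Adding copies of $a_1$ to both brings their size to $m$. Hence the integer vector $\sum_i(c_i-c_i')a_i$ is nonzero. Its coordinates have absolute value at most $m(R-1)$. After multiplication by $2L$, a nonzero coordinate has absolute value between $2L$ and $1-2L$. This proves (\ref{eq:separated}).

\medskip
{\it 2. A family of stimuli.} For a probability vector $\mu\in\Real^D$ let
\[
w_i=m+2-(m+1)\frac{\mu_i}{\max_k\mu_k}\in[1,m+2],
\]
\begin{equation}\label{eq:Phi}
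\Phi_\mu(g)=\min\Big\{L,\ \inf_{c\in\mathcal C}\Big[\Delta\sum_iw_i|c_i|+|g-b(c)|\Big]\Big\}.
\end{equation}
For $c\in\mathcal C$ the number $\sum_i|c_i|$ is odd. So the bracket is at least $L$ when $c\notin\mathcal C_m$, and the infimum may be restricted to the finite set $\mathcal C_m$. Thus $\Phi_\mu$ is nonnegative, $1$-Lipschitz, and continuous in $\mu$ in the uniform norm. Also
\begin{equation}\label{eq:ternary}
\Phi_\mu(g-g'+g'')\leq\Phi_\mu(g)+\Phi_\mu(g')+\Phi_\mu(g'').
\end{equation}
This is clear if a term on the right equals $L$. Otherwise take minimizers $c,c',c''$ for the three terms and use $c-c'+c''\in\mathcal C$ on the left.

We realize $\Phi_\mu$ as a mismatch by a shift-invariant version of the Kuratowski embedding. Let $u_\mu=(S_0,S_1)$, where
\[
S_1=\Phi_\mu,\qquad S_0(x)=\max_a|\Phi_\mu(a+x)-\Phi_\mu(a)| .
\]
Both functions are $1$-Lipschitz and depend continuously on $\mu$. Taking $a=g$ gives $S_0(x)\geq\Phi_\mu(g+x)-\Phi_\mu(g)$. Applying (\ref{eq:ternary}) to
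\[
a+x=a-g+(g+x)\qquad\text{and}\qquad a=(a+x)-(g+x)+g
\]
gives $S_0(x)\leq\Phi_\mu(g+x)+\Phi_\mu(g)$. Therefore $|S_0(x)-S_1(x+g)|\leq\Phi_\mu(g)$, with equality at $x=0$. We have shown that
\[
F_{u_\mu}=\Phi_\mu .
\]
Some weight $w_i$ equals $1$. Taking for $c$ the $i$-th unit vector gives $\Phi_\mu(b(c))\leq\Delta$, so $u_\mu\in\U_\Delta$.

\medskip
{\it 3. Counting the channels.} Let $A_1,\dots,A_N$ be continuous and satisfy (\ref{eq:match}). For each $c\in\mathcal C_m$ fix an index $i(c)$ with $c_{i(c)}\ne0$. Define the closed sets
\[
K_i=\{\mu:\ |A_j(u_\mu)-b(c)|\leq\eps\ \text{ for some $j$ and some $c\in\mathcal C_m$ with $i(c)=i$}\}.
\]
Given $\mu$, condition (\ref{eq:match}) and the inequality $\eps<L$ provide $j$ and $c\in\mathcal C_m$ with
\[
\Delta\sum_iw_i|c_i|+|A_j(u_\mu)-b(c)|\leq\eps<(m+2)\Delta .
\]
Then $\mu\in K_{i(c)}$ and $w_{i(c)}<m+2$. The latter means that $\mu_{i(c)}>0$.

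By the KKM theorem, some $\mu$ lies in all the sets $K_i$. For this $\mu$, the points $A_j(u_\mu)$ meet $D$ balls of radius $\eps$ centered at different points $b(c)$. These balls are disjoint by (\ref{eq:separated}). Hence $N\geq D\geq\frac12R^{d/m}$.

\medskip
{\it 4. Upper bound.} Let $q=\lceil m/(\eps-m\Delta)\rceil$ and $\Gamma=H_q^d$, a subgroup of $G$ of order $n$. For $u\in\U_\Delta$ we have $\min_\Gamma F_u\leq\Delta+1/(2q)<\eps/m$. So
\begin{equation}\label{eq:mu}
\mu_a(u)=\frac{(\eps/m-F_u(a))_+}{\sum_{b\in\Gamma}(\eps/m-F_u(b))_+},\qquad a\in\Gamma,
\end{equation}
is a probability distribution that depends continuously on $u$. Sample $X$ from it as in Lemma \ref{lem:popular}, and put $z_g(u)=\Prob(g\in\Sigma(X))$.

The vector $z(u)$ is a polynomial function of $\mu(u)$. It is a convex combination of the indicator vectors of the sets $\Sigma(X)$, $X\in\Gamma^{ms}$. There are at most $M=n^{ms}$ such vectors, and they do not depend on $u$. By Lemma \ref{lem:popular}, $\max_gz_g(u)\geq1/e>1/4$. If $z_g(u)>0$, then $g$ is an alternating sum of $m$ poses with mismatch below $\eps/m$, so $F_u(g)\leq\eps$ by (\ref{eq:odd}).

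Thus Lemma \ref{lem:sparse} applies. Since $\ln(2M)\leq2m^2n^{1/m}\ln(3n)$, it gives the upper bound in (\ref{eq:stair}). $\square$

\bigskip
{\it Proof of Theorem \ref{thm:fixed}.}

\medskip
{\it 1. Lower bound.} Let $q=\lfloor1/(4\Delta)\rfloor$, which we may assume positive. Let $b_1,\dots,b_D$ be the $D=q^d$ points of $H_q^d$. Their mutual distances are at least $4\Delta$. For a probability vector $\mu\in\Real^D$ put $a_i=\mu_i/\max_k\mu_k$ and define $u_\mu$ by
\[
S_1(x)=(2\Delta-|x|)_+,\qquad S_0(x)=-\Delta+\sum_ia_iS_1(x+b_i).
\]
At each point at most one term of the sum is nonzero. The sum is therefore a maximum of $1$-Lipschitz functions, and $S_0$ is $1$-Lipschitz. If $a_i=1$, then $S_0-S_1^{b_i}$ takes values in $[-\Delta,\Delta]$. Hence $u_\mu\in\U_\Delta$.

Evaluation at $x=-g$ gives
\[
F_{u_\mu}(g)\geq3\Delta-\max_ia_iS_1(b_i-g).
\]
So $F_{u_\mu}(g)\leq\eps<3\Delta$ forces $\mu_i>0$ and $|g-b_i|\leq\eps-\Delta$ for some $i$. Let $K_i$ be the set of $\mu$ for which some $A_j(u_\mu)$ lies within $\eps-\Delta$ of $b_i$. These sets satisfy the KKM condition and have a common point. The corresponding balls are disjoint because $\eps-\Delta<2\Delta$. Hence $N\geq D$.

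\medskip
{\it 2. Upper bound.} Take $\Gamma$ and $\mu(u)$ from (\ref{eq:mu}) with $m=3$. Since the template is fixed, $\ell=\ell_u$ does not depend on $u$. For $a\in\Gamma$ let $v_a$ be the indicator vector of $\{g\in\Gamma:\ell(g-a)\leq2\eps/3\}$, and put $z(u)=\sum_a\mu_a(u)v_a$.

By the first inequality in (\ref{eq:triangle}), $\mu_g(u)>0$ implies $z_g(u)=1$. By the second, $z_g(u)>0$ implies $F_u(g)\leq\eps$. Lemma \ref{lem:sparse} applies with $M=n$. $\square$

\bigskip
{\it Proof of Theorem \ref{thm:primes}.} The first two steps construct $r+2$ channels. The third builds templates whose symmetries of prime order vary independently, and the fourth shows that $r+1$ channels fail on them. Throughout, $S_0=S_1^\theta$ for some $\theta$, and so $F_u(g)=\ell_u(g-\theta)$.

\medskip
{\it 1. Approximate symmetries.} Let $\U'=\{u\in\U_0:\max_g\ell_u(g)\geq\eps\}$. This set is closed, and outside it every pose is within tolerance. Put
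\[
\eta=\frac1{r+1}\Big(\eps-\frac1{2P_{r+1}}\Big)>0,\qquad \delta_u(k)=\max_{h\in H_k}\ell_u(h).
\]
For coprime $k,k'$ we have $H_{kk'}=H_k+H_{k'}$, so $\delta_u(kk')\leq\delta_u(k)+\delta_u(k')$. For $u\in\U'$ the Lipschitz property gives $\eps\leq\delta_u(k)+1/(2k)$. Hence
\begin{equation}\label{eq:large}
\delta_u(k)\geq(r+1)\eta\qquad\text{whenever }k\geq P_{r+1}.
\end{equation}
For a prime $p$ and $u\in\U'$ define
\[
t_p(u)=\sum_{a\geq1}\big(1-\delta_u(p^a)/\eta\big)_+ .
\]
The terms lie in $[0,1]$ and do not increase with $a$. By (\ref{eq:large}) they vanish when $p^a\geq P_{r+1}$. So there are finitely many nontrivial functions $t_p$, and they are continuous. At each $u$, at most $r$ of them are positive. Otherwise a product $k\geq P_{r+1}$ of $r+1$ distinct primes would have $\delta_u(k)<(r+1)\eta$.

\medskip
{\it 2. Construction of the channels.} We round the numbers $t_p$ on shifted grids, as in the covers of Kolmogorov and Ostrand \cite{Ostrand}. For $j=1,\dots,r+2$ put
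\[
\kappa_j=\frac j{r+3},\qquad k_j(u)=\prod_pp^{\lceil t_p(u)-\kappa_j\rceil}.
\]
All exponents are nonnegative, and at most $r$ are positive. If the exponent of $p$ is $a\geq1$, then $t_p>a-1$. So the $a$-th term of $t_p$ is positive and $\delta_u(p^a)<\eta$. Consequently
\begin{equation}\label{eq:small}
\delta_u(k_j(u))\leq r\eta<\eps .
\end{equation}

The periods of $S_1$ form a proper closed subgroup of the circle, say $H_q$. If $p^a$ divides $q$, then $t_p\geq a$, and the exponent of $p$ in $k_j$ is at least $a$. Thus $q$ divides $k_j$. The stimulus determines $\theta$ modulo $H_q$, so it determines the point $\psi_j(u)=k_j(u)\theta\in G$.

On the relatively open set $O_j'=\{u\in\U': t_p(u)-\kappa_j\notin\Z\text{ for all }p\}$, the integer $k_j$ is locally constant. The map $\psi_j$ is continuous there. Indeed, $G$ is compact, and if stimuli converge to $u$, then every limit point of their exact poses is an exact pose for $u$. A prime with $t_p(u)>0$ excludes $u$ from at most one $O_j'$, and the other primes exclude it from none. So each $u\in\U'$ lies in at least two of these sets.

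Choose real numbers $\alpha_j$ such that $1,\alpha_1,\dots,\alpha_{r+2}$ are rationally independent. The equality $\psi_j(u)=\alpha_j\bmod1$ cannot hold for two indices $i\neq j$, since it would give $k_j\alpha_i-k_i\alpha_j\in\Z$. Hence the relatively open sets
\[
O_j=\{u\in O_j':\ \psi_j(u)\ne\alpha_j\bmod1\}
\]
cover $\U'$. On $O_j$, let $\beta_j(u)$ be the representative of $\psi_j(u)$ in $(\alpha_j,\alpha_j+1)$, divided by $k_j(u)$. This is a continuous real function with $\beta_j(u)-\theta\in H_{k_j(u)}$ modulo $1$. By (\ref{eq:small}), $F_u(\beta_j(u))<\eps$. Lemma \ref{lem:patch} gives $N_1(0,\eps)\leq r+2$.

\medskip
{\it 3. Templates with adjustable symmetries.} Let $H=H_{P_r}$. Each $h\in H$ is uniquely a sum $h_1+\dots+h_r$ with $h_i\in H_{p_i}$. For $s\in[-1,1]^r$ define
\begin{equation}\label{eq:ls}
\ell_s(g)=\min_{h\in H}\Big[\sum_{i:\,h_i\ne0}|s_i|+|g-h|\Big].
\end{equation}
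This function is even, subadditive and $1$-Lipschitz, and it vanishes at $0$. It follows that $\|\ell_s-\ell_s^g\|_\infty=\ell_s(g)$. In particular, $1/p_i$ is a period of $\ell_s$ when $s_i=0$.

On $Y=G\times[-1,1]^r$ define the stimulus
\[
u(\vartheta,s)=(\ell_s^{\,\theta},\ell_s)\in\U_0,\qquad \theta=\vartheta+\sum_{i:\,s_i<0}\frac1{p_i}.
\]
The pose $\theta$ jumps where $s_i=0$, but only by a period of the template. So $u$ is continuous on $Y$. Since $p_1=2$, the map $u$ is invariant under the free involution
\[
\iota(\vartheta,s_1,s_2,\dots,s_r)=(\vartheta+\tfrac12,-s_1,s_2,\dots,s_r).
\]
Indeed, $\iota$ preserves $\ell_s$. It preserves $\theta$ when $s_1\neq0$, and changes it by the period $1/2$ when $s_1=0$.

\medskip
{\it 4. The obstruction.} Suppose that $r+1$ continuous maps $A_0,\dots,A_r$ satisfy (\ref{eq:match}), and regard them as functions on $Y$. The sets
\[
K_j=\{(\vartheta,s):\ F_{u(\vartheta,s)}(A_j)\leq\eps\}
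\]
are closed and $\iota$-invariant, and they cover $Y$.

At a point of $K_j$ we have $\ell_s(A_j-\theta)\leq\eps$. Let $h'$ attain the minimum in (\ref{eq:ls}) for $g=A_j-\theta$. Then $h^{(j)}=h'+\theta-\vartheta\in H$ lies within $\eps$ of $A_j-\vartheta$. Since $2\eps<1/P_r$, the closed balls of radius $\eps$ about the points of $H$ are disjoint. So $h^{(j)}$ is uniquely determined by $A_j-\vartheta$ and is locally constant on $K_j$. It has two further properties.

First, $\iota$ adds $1/2$ to $h^{(j)}$. This switches the component $h^{(j)}_1$ between $0$ and $1/2$, and preserves the other components.

Second, $|s_i|=1$ forces $h_i'=0$, because $\eps<1$. Hence $h^{(j)}_i=0$ when $s_i=1$, and $h^{(j)}_i=1/p_i$ when $s_i=-1$.

For $j=0,\dots,r$ put $i=\max\{j,1\}$. On $K_j$ define $\Psi_j=1$ where $h^{(j)}_i=0$, and $\Psi_j=-1$ elsewhere. For $j\geq1$ also set $\Psi_j=s_j$ on the faces $|s_j|=1$. By the second property, these prescriptions agree where both apply. By the first, $\Psi_0$ and $\Psi_1$ are odd under $\iota$, and the remaining functions are even. Extend each $\Psi_j$ continuously to $Y$ and take its odd or even part accordingly; this does not change the prescribed values. Since the sets $K_j$ cover $Y$, the map $\Psi=(\Psi_0,\dots,\Psi_r)$ has no zeros.

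We finish as in the homotopy proof of the Borsuk--Ulam theorem \cite{Barany}. Maps $Y\to\Real^{r+1}$ with these parities are sections of a vector bundle of rank $r+1$ over the compact $(r+1)$-manifold $Y/\iota$. One such section is
\[
\Psi^\ast(\vartheta,s)=(\sin2\pi\vartheta,\ s_1,\dots,s_r).
\]
Its zeros $(0,0)$ and $(1/2,0)$ are nondegenerate and represent a single interior point of $Y/\iota$. On each boundary face $|s_j|=1$, the $j$-th components of $\Psi$ and $\Psi^\ast$ both equal $s_j$. So the linear homotopy from $\Psi^\ast$ to $\Psi$ has no zeros on the boundary. This contradicts the parity of zeros. Hence $N_1(0,\eps)\geq r+2$. $\square$

\end{document}
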